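# Debias, then relax: a Schrödinger bridge loss with dimension-free robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust optimal transport (ROBOT) has two equivalent definitions: one truncates the cost, the other lets the data be modified at a price in total variation. The E-ROBOT method of La Vecchia and Liu regularizes the first. We apply the second to the ordinary Sinkhorn divergence. We prove that the resulting minimum distance estimator has a contamination error free of the dimension $d$, at sample sizes polynomial in $d$. The two tuning parameters are explicit, and the contamination level $\delta$ need not be known. For the mean of a sub-Gaussian model with known or Lipschitz covariance, the error is $O(\rho\sqrt{\ln(1/\rho)})$, where $\rho=\delta+\sqrt{d/n}$ is the Gaussian minimax rate. In every sub-Gaussian model with bounded marginal densities, all half-space probabilities are recovered within $2\delta+O(\sqrt{\ln d/\ln n})$, and the constant $2$ is optimal. We also treat general polynomial moments, Gaussian laws in total variation, and the multivariate Cauchy distribution. The loss is the value of a convex program and involves no likelihood, discriminator or search over directions.

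## 1 Introduction

### 1.1 Related work

The Schrödinger bridge problem (SBP) entered statistics as a regularization of optimal transport. Its debiased value, the Sinkhorn divergence, is nonnegative and convex in each argument (Feydy et al., 2019). It can be estimated at the rate $n^{-1/2}$ (Genevay et al., 2019), and it is widely used to fit models whose likelihood is unavailable.

To protect transport losses from outliers, Mukherjee et al. (2021) introduced ROBOT. This loss, like its relatives, inherits the sampling error $n^{-1/d}$ of the Wasserstein distance (Nietert et al., 2023; Ma et al., 2025). La Vecchia and Liu (2025) therefore proposed E-ROBOT, the Sinkhorn divergence of the truncated cost, as a dimension-free method for robust statistics. Their main theorem concerns the sampling error of the loss. They leave open the error of a model fitted with it, and the joint choice of its two parameters.

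A dimension-free loss need not give a dimension-free estimator. Suppose that a fraction $\delta$ of a sample from $N(\theta,I_d)$ is corrupted. The minimax error is of order $\delta+\sqrt{d/n}$ (Chen et al., 2018). The maximum mean discrepancy (MMD) is bounded and has sampling error $n^{-1/2}$. Yet the guarantee for the minimum MMD estimator is of order $\sqrt d\,\delta+\sqrt{d/n}$ (Chérief-Abdellatif and Alquier, 2022).

There are two established ways to remove the factor $\sqrt d$. The first minimizes a distance that contains a nonconcave maximization over directions or discriminators (Donoho and Liu, 1988; Gao et al., 2019; Nietert et al., 2022; Zhu et al., 2022). The second uses spectral or sum-of-squares certificates built for the quantity to be estimated (Diakonikolas et al., 2016; Lai et al., 2016; Kothari and Steurer, 2017). To our knowledge, no guarantee of this kind was available, at polynomial sample size, for a convex loss built on Euclidean transport or on an isotropic kernel.

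Relaxing a discrepancy in one of its arguments is itself a known idea. Jacobs et al. (2026) fit simulators with a Kullback–Leibler relaxation of the Wasserstein distance. Inouzhe (2026) trims an MMD to bound a contamination level from below. Séjourné et al. (2019) relax the marginals first and debias afterwards, which is the reverse of the order used here.

### 1.2 Our contributions and a preview of some results

We study the loss
$$
R_{\varepsilon,\lambda}(\mu,\nu)=\inf_{\xi}\big\{\overline W_\varepsilon(\xi,\nu)+2\lambda\,\mathrm{TV}(\xi,\mu)\big\},
$$
where $\mu$ is the data, $\nu$ is a candidate law and $\overline W_\varepsilon$ is the Sinkhorn divergence. Minimizing it over $\nu$ gives the following bounds under adversarial contamination. No constant depends on $d$.

| Model | Error in | Bound |
|---|---|---|
| Sub-Gaussian, known or Lipschitz covariance (Theorem 3) | mean | $C\rho\sqrt{\ln(1/\rho)}$, $\ \rho=\delta+\sqrt{d/n}$ |
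| Sub-Gaussian, bounded marginal densities (Theorem 4) | all half-spaces | $2\delta+C\sqrt{\ln d/\ln n}$ |
| Gaussian, unknown well-conditioned covariance (Corollary 5) | total variation | $C\rho\ln(1/\rho)$, $\ \rho=\delta+d^3/\sqrt n$ |
| Multivariate $t$, including Cauchy (Theorem 6) | location | $C\rho\ln(1/\rho)$, $\ \rho=\delta+d/\sqrt n$ |

The mechanism can be described heuristically. For large $\varepsilon$, the Sinkhorn divergence behaves like
$$
\|\text{difference of means}\|^2+\varepsilon^{-1}\|\text{difference of covariances}\|^2+\cdots .
$$
A cluster of mass $\delta$ displaced by $D$ adds about $\delta^2D^4/\varepsilon$ to the second term, and deleting it costs $2\lambda\delta$. If $\lambda\varepsilon$ is small, the cluster is deleted even when none of its points looks anomalous on its own. Higher moments act in the same way.

In §2 we define the loss. In §3 we turn the heuristic into exact inequalities (Proposition 1) and into a guarantee for all sub-Gaussian models (Theorem 2), from which Theorems 3 and 4 follow. In §4 we give two illustrations, and in §5 we state what remains open. Appendix A contains the proofs.

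## 2 SBP, ROBOT, and the relaxed Sinkhorn loss

We write $\mu f=\int f\,d\mu$ and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on tensors. A law $Q$ on $\mathbb R^d$, $d\ge2$, has mean $m_Q$ and covariance $\Sigma_Q$.

### 2.1 SBP

Except in §4.2, the Gibbs kernel is $k(x,y)=e^{-\|x-y\|^2/\varepsilon}$ and all laws have a second moment. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $K\mu(x)=\int k(x,y)\,\mu(dy)$. With $H$ denoting relative entropy, put
$$
W_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int(-\varepsilon\ln k)\,d\pi+\varepsilon H(\pi\|\mu\otimes\nu),\tag{1}
$$
$$
\overline W_\varepsilon(\mu,\nu)=W_\varepsilon(\mu,\nu)-\tfrac12W_\varepsilon(\mu,\mu)-\tfrac12W_\varepsilon(\nu,\nu).
$$

We use the following facts, valid for a nonnegative cost in $L^1(\mu\otimes\nu)$ (Nutz, 2022, Theorems 4.2 and 4.7). The minimizer in (1) is unique. Its density with respect to $\mu\otimes\nu$ is $k(x,y)e^{\varphi(x)+\psi(y)}$, where the potentials are integrable and unique up to a constant. Moreover,
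$$
\frac{W_\varepsilon(\mu,\nu)}{\varepsilon}=\mu\varphi+\nu\psi=\max_{f\in L^1(\mu),\,g\in L^1(\nu)}\Big\{\mu f+\nu g-\iint k\,e^{f(x)+g(y)}\,d\mu\,d\nu+1\Big\}.\tag{2}
$$

When $\mu=\nu$, symmetry allows us to take $\varphi=\psi$. Set $b_\nu=e^{\varphi}\nu$ and $B_\nu=Kb_\nu$. The optimal coupling is then $k\cdot(b_\nu\otimes b_\nu)$, and
$$
\nu=B_\nu b_\nu,\qquad W_\varepsilon(\nu,\nu)=-2\varepsilon\,\nu(\ln B_\nu).\tag{3}
$$

### 2.2 ROBOT

Let $W_0$ be the unregularized quadratic transport cost. The two forms of ROBOT are the two sides of
$$
\inf_\xi\big\{W_0(\xi,\nu)+2\lambda\,\mathrm{TV}(\xi,\mu)\big\}=\inf_{\pi\in\Pi(\mu,\nu)}\int\min\{\|x-y\|^2,2\lambda\}\,d\pi .\tag{4}
$$
E-ROBOT regularizes and debiases the right side, with ground cost $\|x-y\|$. We start from the left side.

### 2.3 The relaxed Sinkhorn loss

For a finitely supported law $\mu$, define
$$
R_{\varepsilon,\lambda}(\mu,\nu)=\inf_{\xi}\big\{\overline W_\varepsilon(\xi,\nu)+2\lambda\,\mathrm{TV}(\xi,\mu)\big\},\tag{5}
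$$
where $\xi$ ranges over finitely supported probability measures.

The objective is convex in $\xi$. Indeed, $W_\varepsilon(\cdot,\nu)$ is convex by (2), and $\xi\mapsto-W_\varepsilon(\xi,\xi)$ is convex (Feydy et al., 2019). In the *reweighting version* of (5) we also require $\xi\ll\mu$. For a sample of size $n$, this is a convex program in $n$ weights.

## 3 Main results: key properties of the relaxed loss

Let $\mathcal G$ be the class of laws $Q$ such that
$$
Q\,e^{\langle u,x-m_Q\rangle}\le e^{\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^d .
$$
Any model with a known sub-Gaussian constant lies in $\mathcal G$ after a change of units. The class contains every 1-Lipschitz image of a standard Gaussian, so singular generative models are allowed.

### 3.1 Sinkhorn divergence, MMD and moments

Let $\nu$ satisfy $J_0:=\nu(1/K\nu)<\infty$. This holds if $\nu\in\mathcal G$ and $\varepsilon\ge16d$ (Lemma 7). For a signed measure $\omega$ such that $\omega/B_\nu$ is finite, put
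$$
\|\omega\|_\nu^2=\|K(\omega/B_\nu)\|_{\mathcal H}^2=\iint\frac{k(x,y)}{B_\nu(x)B_\nu(y)}\,\omega(dx)\,\omega(dy).\tag{6}
$$
For a polynomial $p$, put
$$
\mathcal N_\nu(p)^2=\sum_{j\ge0}\frac{(\varepsilon/2)^j}{j!}\int\|\nabla^jp\|^2\,d\nu .\tag{7}
$$

**Proposition 1.**

*(i) Let $\xi$ be a finitely supported law and $s=\overline W_\varepsilon(\xi,\nu)/\varepsilon$. Then $s\ge0$, and there is a law $\xi'$ with the same support such that*
$$
\mathrm{TV}(\xi,\xi')\le\sqrt{s/2},\qquad\|\xi'-\nu\|_\nu^2\le e^{2s}-1 .
$$

*(ii) Let $\mu\ne0$ be a finitely supported positive measure and $J=\int d\nu/(K\mu\cdot K\nu)$. There is a law $\xi$ with the same support such that*
$$
\|\xi-\mu\|_1\le J_0\|\mu-\nu\|_\nu,\qquad\overline W_\varepsilon(\xi,\nu)\le\varepsilon\,(J+\tfrac12)\,\|\mu-\nu\|_\nu^2 .
$$

*(iii) Let $\nu\in\mathcal G$ and $\varepsilon\ge16d$. For every finitely supported law $\xi'$ and every polynomial $p$,*
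$$
|\xi'p-\nu p|\le\mathcal N_\nu(p)\,\|\xi'-\nu\|_\nu .
$$

The kernel in (6) is the self-transport kernel, which Lavenant et al. (2024) use to describe the Hessian of $\overline W_\varepsilon$. Part (i) adapts the kernel lower bound of Feydy et al. (2019) and Séjourné et al. (2019). Allowing a small change in total variation makes the comparison global. In particular, (i) assumes nothing about the location of the atoms of $\xi$, which an adversary may choose.

### 3.2 Selection of $\lambda$ and $\varepsilon$, and a general guarantee

Let $\mathcal M$ be a model and $P\in\mathcal M$. We consider two kinds of contamination.

- *Adversarial:* $n$ points are drawn independently from $P$, and at most $\delta n$ of them are replaced.
- *Additive:* a fixed number $n'\ge(1-\delta)n$ of points are drawn independently from $P$, and $n-n'$ points are added.

In both cases the adversary sees the clean sample. Let $P_n$ and $\tilde P_n$ be the clean and the observed empirical measures, so that $\mathrm{TV}(P_n,\tilde P_n)\le\delta$.

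We use either of two tunings, each with an associated rate $r$:
$$
\begin{array}{llll}
\text{(I)}&\varepsilon=16d,&\lambda=n^{-1/2},&r=d/\sqrt n;\\[2pt]
\text{(II)}&\varepsilon=16d^2,&\lambda=d^{-3/2}n^{-1/2},&r=\sqrt{d/n}.
\end{array}
$$
Both satisfy $\lambda\varepsilon=16r$. The estimator is any $\hat P\in\mathcal M$ that minimizes $R_{\varepsilon,\lambda}(\tilde P_n,\cdot)$ up to an additive error $\lambda r$. Put
$$
\rho=\delta+r,\qquad\eta=\sqrt{r\rho}\,/\varepsilon .
$$

Fix $\alpha\in(0,1)$. Constants $c,C>0$ depend only on $\alpha$ and, where these appear, on $\sigma$ and $L$. Any further dependence is shown by subscripts.

**Theorem 2.** *Let $\mathcal M\subset\mathcal G$ be arbitrary and $\rho\le c$. Under tuning (II), assume also that $\Sigma_P\succeq\sigma^2I$. There is an event of probability at least $1-\alpha$, determined by the clean sample, on which the following holds.*

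*We have $R_{\varepsilon,\lambda}(\tilde P_n,P)\le2\lambda(\delta+Cr)$. Moreover, there is a finitely supported law $\xi'$ such that, for all $q\ge1$ and all polynomials $p$ of degree at most $q$,*
$$
|\xi'(p\le0)-P(p\le0)|\le2\delta+C\Big(r+\eta+\sqrt{(d+1)^q/n}\Big),\tag{8}
$$
$$
|\xi'p-\hat Pp|\le C\eta\,\mathcal N_{\hat P}(p).\tag{9}
$$
*Under additive contamination and tuning (I), the same holds for the reweighting version.*

Thus a single measure has nearly the quantiles of the true law and nearly the moments of the fitted law. The dimension enters only through terms that vanish as $n$ grows. The same-sign structure of (8) and (9) is used through one-dimensional inequalities, which is why no factor $\sqrt d$ multiplies $\delta$ below.

**Remark 1.** The proof uses the optimality of $\hat P$ only to bound its loss. Hence any $Q\in\mathcal M$, however it was found, satisfies our conclusions with $\delta$ replaced by $\max\{\delta,R_{\varepsilon,\lambda}(\tilde P_n,Q)/(2\lambda)\}$, provided this number is small enough. The attained loss therefore certifies the output of a local optimizer.

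### 3.3 Sample complexity for the mean

**Theorem 3.** *In the setting of Theorem 2, suppose that*
$$
\Sigma_Q\preceq\Sigma_P+L\|m_Q-m_P\|\,I\qquad\text{for all }Q\in\mathcal M.\tag{10}
$$
*Then, on the same event,*
$$
\|m_{\hat P}-m_P\|\le C\rho\sqrt{\ln(1/\rho)} .
$$
*Under tuning (II) this holds with $\rho=\delta+\sqrt{d/n}$.*

Condition (10) holds with $L=0$ in every location family. It also holds in every natural exponential family contained in $\mathcal G$ that has a convex parameter set and covariances at least $\sigma^2I$. There the directional third cumulants are bounded, and the natural parameter is a Lipschitz function of the mean.

In the Gaussian location model, tuning (II) is minimax up to the factor $\sqrt{\ln(1/\rho)}$, and a sample size linear in $d$ suffices.

In the nonparametric model $\{Q\in\mathcal G:\Sigma_Q=I/2\}$, the bound is minimax up to a constant whenever $\delta\ge\sqrt{d/n}$. The matching lower bound is the standard two-point one: place an atom of mass $\delta/2$ at either of $\pm c\sqrt{\ln(1/\delta)}$ in one coordinate.

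### 3.4 Arbitrary models

The next result requires no parametrization and no relation between the moments.

**Theorem 4.** *In the setting of Theorem 2, the following hold on the same event.*

*(i) Suppose that, for every $Q\in\mathcal M$ and unit vector $u$, the law of $\langle u,x\rangle$ has a density bounded by $L$. Then*
$$
\sup_{E\ \text{half-space}}|\hat P(E)-P(E)|\le2\delta+C\sqrt{\frac{\ln d}{\ln n}} .
$$

*(ii) Let $q\ge1$, let $l\ge2$ be even, and let $n\ge d^{14ql}/\delta^2$. Every polynomial $p$ of degree at most $q$ satisfies*
$$
|\hat Pp-Pp|\le C\delta^{1-1/l}\Big(\|p-Pp\|_{L^l(P)}+\|p-\hat Pp\|_{L^l(\hat P)}\Big)+C_{q,l}\,\delta\max_{1\le j\le q}\|\nabla^jp(m_{\hat P})\| .
$$

No estimator with values in the model can improve the constant $2$ in (i). Take two translates of $N(0,I)$ whose total variation distance is slightly below $2\delta$. This distance is attained on a half-space. With probability tending to one, an adversary can turn a sample from either law into a sample from their average.

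In (ii), $\delta^{1-1/l}$ is the optimal order of the contamination error under $l$ bounded moments (see Zhu et al., 2022). The estimator is told neither $q$ nor $l$.

## 4 Illustrations

### 4.1 Density estimation in total variation

Let $\mathcal V$ be a linear space of polynomials of degree at most two. Let $\mathcal M\subset\mathcal G$ consist of the laws with density proportional to $e^p$ with respect to a fixed measure, where $p$ ranges over a convex subset of $\mathcal V$. Assume that for all $Q\in\mathcal M$ and $p\in\mathcal V$, with $s^2=\mathrm{Var}_Q(p)$,
$$
Q(|p-Qp|>ts)\le Le^{-t/L}\quad(t>0),\qquad\|\nabla p(m_Q)\|+\|\nabla^2p\|\le Ls .
$$
By Gaussian hypercontractivity and the formula for the variance of a quadratic form, the family $\{N(m,\Sigma):\sigma^2I\preceq\Sigma\preceq I\}$ satisfies these conditions with $L$ depending only on $\sigma$.

**Corollary 5.** *Use tuning (I), and suppose that $\rho':=\delta+d^3/\sqrt n\le c$. With probability at least $1-\alpha$,*
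$$
\mathrm{TV}(\hat P,P)\le C\rho'\ln(1/\rho').
$$

### 4.2 Distributions without moments

For heavy tails we use the kernel
$$
k(x,y)=\frac{e^{-\|x-y\|^2/\varepsilon}+e^{-2\lambda/\varepsilon}}{1+e^{-2\lambda/\varepsilon}}\tag{11}
$$
in (1) and (5). The Gibbs kernel of the truncated cost in (4) is the maximum of the two terms in the numerator. We take their sum because it is positive definite. The cost is now bounded, and parts (i) and (ii) of Proposition 1 hold for every $\nu$ with the same proofs.

Let $P_\theta$ be the law of $\theta+\tau Z$, where $Z\sim N(0,I)$ and $\tau>0$ are independent. The law of $\tau$ is known, and we assume only that $\mathbb P(\tau\le1)\ge1/2$. After a change of units this covers every multivariate $t$ distribution with identity scale matrix.

**Theorem 6.** *Let $\mathcal M=\{P_\theta:\theta\in\mathbb R^d\}$, and use the kernel (11) with tuning (I). If $\rho=\delta+d/\sqrt n\le c$, then with probability at least $1-\alpha$,*
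$$
\|\hat\theta-\theta\|\le C\rho\ln(1/\rho).
$$
*Under additive contamination, the same holds for the reweighting version.*

## 5 Conclusion and possible developments

A total variation relaxation of the Sinkhorn divergence, placed outside the debiasing, removes the dimension from the contamination error. Three questions remain open.

(i) *Computation.* The minimization over $\mathcal M$ is in general nonconvex. Remark 1 certifies a solution but does not produce one. Our proof for tuning (II) uses atoms outside the data, and we claim no running time for that program.

(ii) *Sharp rates.* We do not know whether the logarithm that multiplies $\sqrt{d/n}$ in Theorem 3 is needed for this estimator. The powers of $d$ in Theorem 4(ii), Corollary 5 and Theorem 6 are not claimed to be optimal.

(iii) *Limit laws.* Our bounds concern the loss (5). They do not settle the asymptotic normality that La Vecchia and Liu (2025) conjecture for the E-ROBOT estimator.

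## Appendix A Proofs

### A.1 Preliminary lemmas

Since $k(x,x)=1$, every $F\in\mathcal H$ satisfies $\sup|F|\le\|F\|_{\mathcal H}$. For a finite signed measure $a$ we have $Ka\in\mathcal H$ and $\langle F,Ka\rangle_{\mathcal H}=aF$.

**Lemma 7.** *(i) If $\nu(1/K\nu)<\infty$, then $K\nu\le B_\nu\le1$, the measure $b_\nu$ is finite, and $\|B_\nu\|_{\mathcal H}=1$.*

*(ii) If $Q\in\mathcal G$ is centred and $k$ is Gaussian, then*
$$
Q\,e^{\|x\|^2/(4d)}\le\sqrt2,\qquad KQ(x)\ge e^{-(\|x\|^2+d)/\varepsilon}.
$$

*Proof.* (i) By (3), $\iint k\,db_\nu\,db_\nu=1$. If finite measures $b_j$ increase to $b_\nu$, then $Kb_j\le\|Kb_j\|_{\mathcal H}\le1$, so $B_\nu\le1$. Hence $b_\nu\ge\nu$ and $B_\nu\ge K\nu$. It follows that $b_\nu\le\nu/K\nu$ is finite, and then $\|B_\nu\|_{\mathcal H}^2=\iint k\,db_\nu\,db_\nu=1$.

(ii) Average the definition of $\mathcal G$ over $u\sim N(0,I/(2d))$. This gives $Qe^{\|x\|^2/(4d)}\le(1-1/(2d))^{-d/2}\le\sqrt2$. The second bound is Jensen's inequality together with $\operatorname{tr}\Sigma_Q\le d$. ∎

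**Lemma 8.** *Let $Q\in\mathcal G$, $\varepsilon\ge16d$ and $l\ge1$.*

*(i) If $p$ has degree at most $q$, $Qp=0$ and $\|\nabla^jp(m_Q)\|\le1$ for $1\le j\le q$, then $\mathcal N_Q(p^l)\le C_{q,l}\,\varepsilon^{ql/2}$.*

*(ii) If $p(x)=\langle u,x-m_Q\rangle$ with $\|u\|=1$, then $\mathcal N_Q(p^l)^2\le2\,l!\,\varepsilon^l$.*

*Proof.* (i) By Lemma 7(ii), $Q\|x-m_Q\|^j\le C_jd^{j/2}$. Taylor's formula and $Qp=0$ give
$$
\|\nabla^jp(x)\|\le C_q(\sqrt d+\|x-m_Q\|)^{q-j},\qquad0\le j\le q .
$$
By Leibniz's rule, the same bound holds for $p^l$ with $ql$ in place of $q$ and a constant $C_{q,l}$. So the $j$th term of (7) is at most $C_{q,l}\,\varepsilon^jd^{ql-j}$, and it vanishes for $j>ql$.

(ii) The tail bound $Q(|p|>t)\le2e^{-t^2/2}$ gives $Qp^{2i}\le2^{i+1}i!$. Hence
$$
\mathcal N_Q(p^l)^2\le2\,l!\sum_{j=0}^l\binom lj(\varepsilon/2)^j2^{l-j}=2\,l!\,(\varepsilon/2+2)^l\le 2\,l!\,\varepsilon^l .\qquad∎
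$$

Part (i) of the next lemma is a one-dimensional form of the variance certificate of Diakonikolas et al. (2016). Part (ii) is the usual resilience bound; see Zhu et al. (2022).

**Lemma 9.** *Let $U,V$ be square-integrable random variables whose distribution functions differ by at most $t\le1/12$.*

*(i) Suppose that $\mathbb P(|V-\mathbb EV|>x)\le Le^{-(x/L)^\gamma}$ for all $x>0$, with $\gamma\in\{1,2\}$. Then*
$$
|\mathbb EU-\mathbb EV|\le Ct\ln^{1/\gamma}(1/t)+C\sqrt{t\,(\mathrm{Var}\,U-\mathrm{Var}\,V)_+}.
$$

*(ii) If $l\ge2$, $\|U\|_{L^l}\le s$ and $\|V-\mathbb EV\|_{L^l}\le s$, then $|\mathbb EU-\mathbb EV|\le20\,s\,t^{1-1/l}$.*

*Proof.* (i) Translate so that $\mathbb EV=0$. Put $\Delta=|\mathbb EU|$ and $v=(\mathrm{Var}\,U-\mathrm{Var}\,V)_+$. Choose $T=C\ln^{1/\gamma}(1/t)\ge1$ such that $\mathbb E[V^2;|V|>T]\le t$, and let $\phi$ be the projection onto $[-T,T]$.

The functions $\phi$ and $\phi^2$ have total variation $2T$ and $2T^2$. Therefore
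$$
|\mathbb E\phi(U)|\le3Tt,\qquad\mathbb E\phi(U)^2\ge\mathrm{Var}\,V-3T^2t,\qquad\mathbb P(|U|>T)\le3t .
$$
Since $(U-\phi(U))^2\le U^2-\phi(U)^2$, the Cauchy–Schwarz inequality gives
$$
\Delta\le3Tt+\sqrt{3t(\Delta^2+v+3T^2t)}\le6Tt+\Delta/2+\sqrt{3tv}.
$$

(ii) We have $\mathbb P(|V|\le2s)\ge3/4-2t>1/4$ and $\mathbb P(|V-\mathbb EV|\le2s)\ge3/4$. Thus $|\mathbb EV|\le4s$ and $\|V\|_{L^l}\le5s$. The two distribution functions therefore differ at $x$ by at most $\min\{t,(5s/|x|)^l\}$. Integrate over $x$. ∎

### A.2 Proof of Proposition 1

Write $B=B_\nu$ and $b=b_\nu$.

(i) Put $a=b_\xi$, $A=B_\xi$ and $z=\langle A,B\rangle_{\mathcal H}\in(0,1]$. The probability measure $\pi_0=z^{-1}k\cdot(a\otimes b)$ has first marginal $\xi'=z^{-1}Ba$. Its density with respect to $\xi\otimes\nu$ is $k(x,y)/(zA(x)B(y))$.

Let $\pi$ be optimal for $W_\varepsilon(\xi,\nu)$. By (3) and the data processing inequality,
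$$
0\le H(\xi\|\xi')\le H(\pi\|\pi_0)=\frac{W_\varepsilon(\xi,\nu)}\varepsilon+\xi(\ln A)+\nu(\ln B)+\ln z=s+\ln z .
$$
Hence $s\ge0$, $z\ge e^{-s}$ and $H(\xi\|\xi')\le s$. Pinsker's inequality gives the first bound. For the second,
$$
\|\xi'-\nu\|_\nu^2=\|A/z-B\|_{\mathcal H}^2=z^{-2}-1\le e^{2s}-1 .
$$

(ii) Now put $a=\mu/B$, $A=Ka\ge K\mu$ and $h=A/B$. Let $D=\|A-B\|_{\mathcal H}=\|\mu-\nu\|_\nu$. The measure
$$
\pi(dx,dy)=\frac{k(x,y)}{A(y)}\,a(dx)\,\nu(dy)
$$
has second marginal $\nu$. Let $\xi$ be its first marginal. The measure $h(y)\pi=k\cdot(a\otimes b)$ has first marginal $Ba=\mu$. Since $|A-B|\le D$ pointwise,
$$
\|\xi-\mu\|_1\le\nu|h-1|\le DJ_0 .
$$

Let $f=\ln(da/d\xi)$. Using $\pi$ in (1), and the pair $(f,f)$ in (2), we obtain
$$
W_\varepsilon(\xi,\nu)\le\varepsilon\big(\xi f-\nu(\ln A)\big),\qquad W_\varepsilon(\xi,\xi)\ge\varepsilon\big(2\xi f-\|A\|_{\mathcal H}^2+1\big).
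$$
Also $\|A\|_{\mathcal H}^2=D^2+2\langle A,B\rangle_{\mathcal H}-1$ and $\langle A,B\rangle_{\mathcal H}=\nu h$. Together with (3), this gives
$$
\frac{\overline W_\varepsilon(\xi,\nu)}\varepsilon\le\nu(h-1-\ln h)+\frac{D^2}2 .
$$
Finally,
$$
h-1-\ln h\le\frac{(h-1)^2}{h}=\frac{(A-B)^2}{AB}\le \frac{D^2}{K\mu\cdot K\nu}.
$$

(iii) Write $k_y=k(\cdot,y)$ and $e_u=e^{\langle u,\cdot\rangle}$. Completing the square gives
$$
e_uk_y=e^{\langle u,y\rangle+\varepsilon\|u\|^2/4}\,k_{y+\varepsilon u/2}.
$$
So $u\mapsto e_uk_y$ is a smooth map into $\mathcal H$, and
$$
\langle e_uk_y,e_vk_{y'}\rangle_{\mathcal H}=k(y,y')\exp\big(\langle u,y'\rangle+\langle v,y\rangle+\varepsilon\langle u,v\rangle/2\big).
$$
Apply $p(\partial_u)p(\partial_v)$ at $u=v=0$ to get
$$
\langle pk_y,pk_{y'}\rangle_{\mathcal H}=k(y,y')\sum_j\frac{(\varepsilon/2)^j}{j!}\langle\nabla^jp(y),\nabla^jp(y')\rangle .\tag{12}
$$

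By Lemma 7, $b$ has moments of every order. Hence $pB=\int pk_y\,b(dy)$ is a Bochner integral in $\mathcal H$. Integrate (12) against $b\otimes b$. Since $k\cdot(b\otimes b)$ is a coupling of $\nu$ with itself, the Cauchy–Schwarz inequality gives $\|pB\|_{\mathcal H}\le\mathcal N_\nu(p)$. The claim follows from
$$
(\xi'-\nu)p=\big\langle pB,\,K\big((\xi'-\nu)/B\big)\big\rangle_{\mathcal H}.\qquad∎
$$

### A.3 Proof of Theorem 2

Translate so that $m_P=0$, and write $B=B_P$. The clean sample has at least $n/2$ points. We use a bounded number of events, each of probability at least $1-\alpha/10$ once its constant is large enough. The first is $P_n\|x\|^2\le Cd$, which follows from Markov's inequality.

In Steps 1 and 2 we construct a finitely supported measure $\mu$ with
$$
\mu\ge\tfrac12P_n,\qquad\|\mu-P_n\|_1\le Cr,\qquad\|\mu-P\|_P\le Cr/\varepsilon .\tag{13}
$$

**Step 1: tuning (I).** By independence and Lemma 7,
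$$
\mathbb E\|P_n-P\|_P^2\le\frac2nP(B^{-2})\le\frac Cn .
$$
Since $n^{-1/2}=16r/\varepsilon$, Markov's inequality shows that $\mu=P_n$ satisfies (13).

**Step 2: tuning (II).** We add $2d$ atoms that cancel the sampling error in degrees at most two.

Put $w(x)=e^{-\|x\|^2/\varepsilon}/B(x)$. By Lemma 7, $e^{-\|x\|^2/\varepsilon}\le w\le2$. The kernel in (6) equals $w(x)w(y)e^{2\langle x,y\rangle/\varepsilon}$. Let $\|\cdot\|_*$ be the seminorm on measures given by the positive semidefinite kernel
$$
k_*(x,y)=w(x)w(y)\sum_{j\ge3}\frac{(2\langle x,y\rangle/\varepsilon)^j}{j!}.
$$
This kernel satisfies
$$
|k_*(x,y)|\le C\varepsilon^{-3}\,w(x)w(y)\,|\langle x,y\rangle|^3\,e^{(\|x\|^2+\|y\|^2)/\varepsilon}.\tag{14}
$$
Let $\bar x=(1,x)\in\mathbb R^{d+1}$ and $M(\omega)=\int\bar x\bar x^\top w\,d\omega$. If $M(\omega)=0$, then $\|\omega\|_P=\|\omega\|_*$.

We first show that $cI\preceq M(P)\preceq2I$. The upper bound follows from $w\le2$. For the lower bound, let $f(x)=\langle u,\bar x\rangle$ with $\|u\|=1$. Then
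$$
\sigma^4\le(Pf^2)^2\le P(f^2w)\,P\big(f^2e^{\|x\|^2/\varepsilon}\big)\le C\,P(f^2w).
$$

The vector $\sqrt w\,\bar x$ has a bounded sub-Gaussian norm under $P$. The empirical second moment matrix of such a vector has operator norm error $O(\sqrt{d/n})$, with the required probability, when $n\ge d$ (Vershynin, 2012, Remark 5.40). Thus $\|M(P_n)-M(P)\|_{\rm op}\le Cr$.

Choose $t=C_1r$ with $C_1$ large. We have $t\le1/2$ because $\rho\le c$. The matrix
$$
G=M(P)+(t^{-1}-1)\big(M(P)-M(P_n)\big)
$$
then satisfies $cI\preceq G\preceq CI$. It can be written as
$$
G=g_0\begin{pmatrix}1&v^\top\\v&\Gamma+vv^\top\end{pmatrix},\qquad c\le g_0\le C,\quad\|v\|\le C,\quad0\preceq\Gamma\preceq CI .
$$

Let $\zeta_0$ give mass $g_0/(2d)$ to each of the points $v\pm\sqrt d\,\Gamma^{1/2}\mathbf e_j$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. These points have norm at most $C\sqrt d$, and $\int\bar x\bar x^\top d\zeta_0=G$. Hence $\zeta=\zeta_0/w$ has mass at most $C$, and $M(\zeta)=G$. Set
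$$
\mu=(1-t)P_n+t\zeta .
$$
The first two conditions in (13) hold. Also $M(\mu)=M(P)$, so
$$
\|\mu-P\|_P=\|\mu-P\|_*\le\|P_n-P\|_*+t\|\zeta\|_*+t\|P\|_* .
$$

We bound the three terms using (14) and Lemma 7(ii). With $X,X'$ independent of law $P$,
$$
\mathbb E\|P_n-P\|_*^2\le\frac2n\,\mathbb Ek_*(X,X)\le\frac{Cd^3}{n\varepsilon^3},
$$
$$
\|P\|_*^2\le\frac C{\varepsilon^3}\big(\mathbb E\langle X,X'\rangle^6\big)^{1/2}\le\frac{Cd^{3/2}}{\varepsilon^3},
$$
$$
\|\zeta\|_*^2\le\frac{Cd}{\varepsilon^3}\iint\langle x,y\rangle^2\,d\zeta_0\,d\zeta_0=\frac{Cd}{\varepsilon^3}\big\|g_0(\Gamma+vv^\top)\big\|^2\le\frac{Cd^2}{\varepsilon^3}.
$$
Since $\varepsilon=16d^2$, the first quantity is at most $Cr^2/\varepsilon^2$ and the other two are at most $C/\varepsilon^2$. Markov's inequality now gives (13).

**Step 3: the loss at $P$.** By Jensen's inequality,
$$
K\mu(y)\ge\tfrac12KP_n(y)\ge c\,e^{-2\|y\|^2/\varepsilon}.
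$$
So Lemma 7(ii) gives $J_0,J\le C$ for $\nu=P$. Proposition 1(ii) provides a law $\xi^*$ with
$$
\mathrm{TV}(\xi^*,P_n)\le Cr,\qquad\overline W_\varepsilon(\xi^*,P)\le Cr^2/\varepsilon\le C\lambda r .
$$
Therefore $R_{\varepsilon,\lambda}(\tilde P_n,P)\le2\lambda(\delta+Cr)$.

Under tuning (I) and additive contamination, $\xi^*\ll P_n\ll\tilde P_n$. So $\xi^*$ is also feasible for the reweighting version.

**Step 4: the fitted law.** Choose $\hat\xi$ within $\lambda r$ of the infimum that defines $R_{\varepsilon,\lambda}(\tilde P_n,\hat P)$. Then
$$
\overline W_\varepsilon(\hat\xi,\hat P)+2\lambda\,\mathrm{TV}(\hat\xi,\tilde P_n)\le2\lambda(\delta+Cr).
$$
Both terms on the left are nonnegative. Hence
$$
\mathrm{TV}(\hat\xi,P_n)\le2\delta+Cr,\qquad \overline W_\varepsilon(\hat\xi,\hat P)/\varepsilon\le C\eta^2 .
$$
Proposition 1(i) gives a law $\xi'$ with
$$
\mathrm{TV}(\xi',P_n)\le2\delta+C(r+\eta),\qquad\|\xi'-\hat P\|_{\hat P}\le C\eta .\tag{15}
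$$
Proposition 1(iii) now yields (9).

For a class of sets of VC dimension $V$, the expected supremum of $|P_n-P|$ is at most $C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23). The sets $\{p\le0\}$ with $\deg p\le q$ have VC dimension at most $(d+1)^q$. By the bounded differences inequality and a union bound, the supremum is at most $C\sqrt{(d+1)^q/n}$ for all $q$ simultaneously. Together with (15), this proves (8). ∎

### A.4 Proof of Theorem 3

Let $\Delta=\|m_{\hat P}-m_P\|$, let $u$ be a unit vector parallel to this difference, and put $p(x)=\langle u,x-m_{\hat P}\rangle$. Let $U$ and $V$ have the law of $p$ under $\xi'$ and under $P$. Then $|\mathbb EV|=\Delta$, and by (8) the distribution functions differ by at most $C\rho$.

Since $\varepsilon\eta\le\rho$, inequality (9), Lemma 8(ii) and (10) give
$$
|\mathbb EU|\le C\rho,\qquad\mathrm{Var}\,U\le u^\top\Sigma_{\hat P}u+C\rho\le\mathrm{Var}\,V+L\Delta+C\rho .
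$$
Lemma 9(i) with $\gamma=2$ yields
$$
\Delta\le C\rho\sqrt{\ln(1/\rho)}+C\sqrt{\rho(L\Delta+\rho)}.
$$
The last term is at most $\Delta/2+C\rho$. ∎

### A.5 Proof of Theorem 4

The use of many matched moments to sharpen robust guarantees appears, for Gaussian models, in Diakonikolas et al. (2017, 2026).

(i) Let $l$ be the largest even integer with $(4\varepsilon)^{l/2}\le n^{1/8}$. If $l=0$, then $\ln n\le C\ln d$ and the claim is trivial. Otherwise $l\ge c\ln n/\ln d$ and $d\le n^{1/8}$. In this case $r\le n^{-1/4}$, $\eta\le n^{-1/4}$ and $n^{-1/8}\le2^{-l}$.

Fix a unit vector $u$ and put $p(x)=\langle u,x-m_{\hat P}\rangle$. Let $f$ and $g$ be the characteristic functions of $p$ under $\xi'$ and $\hat P$. By (9) and Lemma 8(ii),
$$
|\xi'p^j-\hat Pp^j|\le C\eta\sqrt{j!\,\varepsilon^j}.
$$
Use Taylor's formula with remainder of order $l$, and the bound $\hat Pp^l\le2^{l/2+1}(l/2)!$. This gives
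$$
|f(s)-g(s)|\le C\eta\sum_{j=1}^l\frac{(|s|\sqrt\varepsilon)^j}{\sqrt{j!}}+4\Big(\frac{2|s|}{\sqrt l}\Big)^l .
$$
Take $T=\sqrt l/4$. Since $T^j/\sqrt{j!}\le e^{T^2/2}$,
$$
\int_{-T}^T\frac{|f(s)-g(s)|}{|s|}\,ds\le C\eta(4\varepsilon)^{l/2}+C2^{-l}\le C2^{-l}.
$$

Esseen's inequality (Feller, 1971, §XVI.3) bounds the uniform distance between the two distribution functions by $\pi^{-1}$ times this integral, plus $24L/(\pi T)$. The total is at most $C/\sqrt l$. Add (8) with $q=1$.

(ii) Normalize so that $\hat Pp=0$ and $\max_{1\le j\le q}\|\nabla^jp(m_{\hat P})\|=1$. Since $\varepsilon\le d^6$, the condition on $n$ gives
$$
r\le\delta\varepsilon^{-ql},\qquad\eta\le2\delta\varepsilon^{-ql/2},\qquad(d+1)^q/n\le\delta^2 .
$$
Let $U$ and $V$ have the law of $p$ under $\xi'$ and under $P$. By (8), their distribution functions differ by at most $C\delta$. By (9) and Lemma 8(i),
$$
|\mathbb EU|\le C_{q,l}\,\delta,\qquad\|U\|_{L^l}\le\|p\|_{L^l(\hat P)}+(C_{q,l}\,\delta)^{1/l}.
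$$
Apply Lemma 9(ii). ∎

### A.6 Proof of Corollary 5

Assume that $\hat P\ne P$, and write $\hat P\propto e^pP$ with $p\in\mathcal V$. The laws $Q_s\propto e^{sp}P$, $0\le s\le1$, belong to $\mathcal M$. Put $v(s)^2=\mathrm{Var}_{Q_s}(p)$, $\bar v=\max_s v(s)$ and $y=\min\{1,\bar v\}$.

The derivative of $v^2$ is the third central moment of $p$, so $|(v^2)'|\le Cv^3$. Hence $1/v$ is $C$-Lipschitz, and $v(1)^2-v(0)^2\le Cy\bar v^2$.

If $v(s_0)=\bar v$, then $v(s)\ge\bar v/(1+C\bar v|s-s_0|)$. Integrating gives
$$
c\,y\,\bar v\le\int_0^1v(s)^2\,ds=\hat Pp-Pp=H(\hat P\|P)+H(P\|\hat P)\le\bar v^2 .\tag{16}
$$

Let $U$ and $V$ have the law of $(p-\hat Pp)/\bar v$ under $\xi'$ and under $P$. By (16), $|\mathbb EV|\ge cy$. By (8), the distribution functions differ by at most $C\rho'$. Moreover $\varepsilon^2\eta=\sqrt{\varepsilon^2r\rho}\le C\rho'$. So (9) and Lemma 8(i) give
$$
|\mathbb EU|\le C\rho',\qquad\mathrm{Var}\,U-\mathrm{Var}\,V\le C(y+\rho').
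$$

Lemma 9(i) with $\gamma=1$ yields
$$
y\le C\rho'\ln(1/\rho')+C\sqrt{\rho'(y+\rho')}.
$$
Thus $y\le C\rho'\ln(1/\rho')<1$, and so $\bar v=y$. Pinsker's inequality and (16) give $\mathrm{TV}(\hat P,P)\le\bar v$. ∎

### A.7 Proof of Theorem 6

The kernel (11) is at least $1/3$. Hence $1/3\le B_\nu\le1$ for all $\nu$, and $J_0,J\le9$ when $\mu$ is a probability measure. Steps 1, 3 and 4 of §A.3 therefore give a law $\xi'$ satisfying (15).

Choose coordinates in which $\hat\theta=0$ and $\theta=\Delta\mathbf e_1$ with $\Delta\ge0$. The function $B=B_{P_0}$ is radial, by uniqueness of the potentials. Put $g(x)=e^{-\|x\|^2/\varepsilon}$ and $w=g/B$, so that $g\le w\le3g$.

**Weighted moments.** By (12) with $y=y'=0$, the function $x_1^jg$ has norm at most $C\varepsilon^{j/2}$ in the space of the Gaussian kernel, for $j\le2$. The kernel (11) minus half the Gaussian kernel is positive semidefinite. So the norm of $x_1^jg$ in $\mathcal H$ is at most $\sqrt2$ times as large. Since $\varepsilon\eta\le\rho$, (15) gives
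$$
|(\xi'-P_0)(x_1^jw)|\le C\rho,\qquad j=0,1,2 .\tag{17}
$$

**Weighted quantiles.** From $\|B\|_{\mathcal H}=1$ we get $\|\nabla B\|\le\sqrt{2/\varepsilon}$. So $w$, as a function of the radius, has total variation at most $C$ and vanishes at infinity. It is therefore a signed mixture of indicators of balls, with total weight at most $C$.

Intersections of an arbitrary ball with a half-space form a class of VC dimension $O(d)$. Hence, by (15) and on one further event of high probability,
$$
|(\xi'-P_\theta)(w1_E)|\le C\rho\tag{18}
$$
for every half-space $E$ and for $E=\mathbb R^d$.

**Localization.** Given $\tau$, put $v=1+2\tau^2/\varepsilon$ and $s^2=\tau^2/v$. Then
$$
g\cdot N(\theta,\tau^2I)=v^{-d/2}e^{-\Delta^2/(\varepsilon v)}\,N(\theta/v,s^2I).\tag{19}
$$
Since $\mathbb P(\tau\le1)\ge1/2$, we have $P_0w\ge c$. By (17) and (18), $\xi'w$ and $P_\theta w$ are then also bounded below. On the other hand,
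$$
P_\theta w\le3\sup_{v\ge1}v^{-1/2}e^{-\Delta^2/(\varepsilon v)}\le3\sqrt\varepsilon/\Delta .
$$
Thus $\Delta\le C\sqrt\varepsilon$.

**Tails and mean.** Let $U$ and $V$ have the law of $x_1$ under the normalized measures $w\xi'$ and $wP_\theta$. By (18), their distribution functions differ by at most $C\rho$.

Under the normal law in (19), $x_1-\Delta$ is distributed as $-2\Delta s^2/\varepsilon+sZ_1$. This is at most $C(s^2+Z_1^2)$ in absolute value. The prefactor in (19) is at most $(1-2s^2/\varepsilon)^{d/2}\le e^{-s^2/16}$. It follows that
$$
P_\theta\big(g\,e^{c|x_1-\Delta|}\big)\le C .\tag{20}
$$
So $V$ satisfies the tail condition of Lemma 9(i) with $\gamma=1$. The bound (20) also holds with $\Delta$ replaced by any smaller shift.

The density of $P_\theta$ at a point with $x_1>0$ is at least its density at the mirror image of that point in $\{x_1=0\}$. The function $w-g$ is nonnegative and even in $x_1$. Hence
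$$
P_\theta(x_1w)\ge P_\theta(x_1g)=\Delta\,\mathbb E\big[v^{-d/2-1}e^{-\Delta^2/(\varepsilon v)}\big]\ge c\Delta ,
$$
and $\mathbb EV\ge c\Delta$.

**Conclusion.** Put $v_0=P_0(x_1^2w)/P_0w$, which is at most $C$ by (20). Since $P_0(x_1w)=0$, (17) gives
$$
|\mathbb EU|\le C\rho,\qquad\mathrm{Var}\,U\le v_0+C\rho .
$$
A first application of Lemma 9(i) yields $\Delta\le C\sqrt\rho\le1$.

Next, $|\partial_1(x_1^jw)|\le C(1+|x_1|^3)g$ for $j\le2$. Integrate along the segment from $0$ to $\theta$ and use (20). This gives $|(P_\theta-P_0)(x_1^jw)|\le C\Delta$, and so $\mathrm{Var}\,V\ge v_0-C\Delta$.

A second application of Lemma 9(i) yields
$$
\Delta\le C\rho\ln(1/\rho)+C\sqrt{\rho(\rho+\Delta)} .
$$
The last term is at most $\Delta/2+C\rho$, which proves the theorem. ∎
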